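# The Polynomial Limits of Improper Learning for Large-margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose some halfspace classifies all but a fraction $\mathrm{opt}_\gamma$ of the data with margin $\gamma$, and we want a classifier, of any form, with error close to $\alpha\cdot\mathrm{opt}_\gamma$. Hinge loss minimization attains $\alpha=O(1/\gamma)$, while known hardness results only exclude $\alpha=2^{\log^{1-\nu}(1/\gamma)}$. We show that every efficient learner has a ratio polynomial in $1/\gamma$, with an exponent that depends on its running time. This holds unconditionally for statistical query learners, and for all learners if continuous learning with errors is exponentially hard. For statistical queries of the precision that hinge loss minimization uses, we determine the exponent: the best ratio is $\gamma^{-1+o(1)}$.

## 1 Introduction

Learning a halfspace with margin $\gamma$ is easy when the data are separable. When a small fraction of the examples is arbitrary, $O(1/\gamma^2)$ examples still suffice for constant accuracy, but known efficient algorithms lose a large factor in the error. Long and Servedio (2011) and Birnbaum and Shalev-Shwartz (2012) reduced this factor from $1/\gamma$ to $1/(\gamma\sqrt{\log(1/\gamma)})$. Daniely, Linial and Shalev-Shwartz (2014) showed that kernel methods cannot do much better.

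For other methods, the hardness results of Daniely (2016) and Tiegel (2023) reach ratios of the form $2^{\log^{1-\nu}(1/\gamma)}$, for constant $\nu>0$. They leave open whether an efficient learner can have a subpolynomial ratio.

### 1.1 Improperness and Approximation

This work concerns *improper* learners, which may return any classifier. Kernel machines, boosted ensembles and neural networks are all of this kind. Hardness results for finding a good halfspace do not apply to them. We therefore need problems on which a halfspace is almost perfect, while the labels look like coin flips to any learner with limited resources.

### 1.2 The Use of Restricted Models

Unconditional lower bounds for all efficient learners are out of reach, so we consider three standard settings. For statistical query learners, which see the data only through approximate averages, our bounds are unconditional. For arbitrary learners, we give a reduction from a lattice-based problem. For learners with few examples, we bound the power of low-degree polynomials.

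### 1.3 Outline

Our main result (Theorems 1 and 2) is that no efficient learner has ratio $\gamma^{-o(1)}$. The exponent we obtain decreases as the learner's polynomial budget grows. We do not prove a single positive exponent for all polynomials.

Section 2 gives the definitions and Section 3 proves the main result. Section 4 gives a second construction with much larger exponents. It shows that hinge loss minimization is essentially optimal at its own precision (Theorem 3), and it gives a trade-off between ratio, sample size and degree (Theorem 4). Section 5 lists special cases, and Section 6 discusses earlier work.

## 2 Preliminaries

Let $\mathcal D$ be a distribution of pairs $(\mathbf x,y)$, with $\mathbf x$ in the unit ball of $\mathbb R^d$ and $y\in\{-1,+1\}$. For $0<\gamma<1$, define
$$\mathrm{opt}_\gamma(\mathcal D)=\inf_{\|\mathbf w\|\le1}\Pr\big(y\,\mathbf w^\top\mathbf x\le\gamma\big).$$
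A learner has *ratio* $\alpha\ge1$ if, for every $\mathcal D$, with probability at least $2/3$ it returns a $\{-1,+1\}$-valued classifier $h$ with
$$\Pr\big(h(\mathbf x)\ne y\big)\le\alpha\cdot\mathrm{opt}_\gamma(\mathcal D)+\tfrac18. \tag{1}$$
Usually the additive term must be arbitrarily small. Fixing it only strengthens our lower bounds.

### 2.1 Statistical Queries

A *$(Q,\theta)$-learner* (Kearns, 1998) adaptively chooses at most $Q$ measurable functions $\phi(\mathbf x,y)\in[-1,1]$. For each it receives a number within the *tolerance* $\theta$ of $\mathbb E_{\mathcal D}\phi$. It must succeed for any such answers. Without loss of generality $\theta\le1/4$. We use the following standard argument twice.

**Lemma 1.** *Let $\mathcal D_s$ be distributions with a random index $s$, all satisfying $\mathrm{opt}_\gamma(\mathcal D_s)\le1/(8\alpha)$. Let $\mathcal D_0$ be a distribution under which $y$ is uniform and independent of $\mathbf x$. Suppose that every query $\phi$ satisfies*
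$$\Pr_s\big(|\mathbb E_{\mathcal D_s}\phi-\mathbb E_{\mathcal D_0}\phi|>\theta\big)\le\frac1{4(Q+1)}.$$
*Then no $(Q,\theta)$-learner has ratio $\alpha$.*

*Proof.* Let the oracle answer $\mathbb E_{\mathcal D_0}\phi$ whenever this is allowed. Fix the learner's random bits, and consider the run in which it always receives these answers. The queries and the output $h$ of that run do not depend on $s$.

Apply the assumption to these queries and to $y\,h(\mathbf x)$. With probability at least $3/4$ over $s$, the actual run is this run and $h$ has error at least $(1-\theta)/2>1/4$. But (1) requires error at most $1/4$ with probability at least $2/3$. ∎

## 3 Limits of Efficient Approximation

Our hard labels will be the parity of an integer that is close to a hidden linear function of about $n$ variables. A polynomial of degree $2D$ can follow this parity over the range $[-D,D]$. We take $D$ to be a small constant fraction of $n$. The margin and the probability of leaving the range are then both exponential in $-n$, and so are polynomially related. For this it is essential that the cost of the polynomial grows like $(n/D)^{O(D)}$ rather than $n^{O(D)}$.

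**Lemma 2.** *Let $n,D$ be integers with $10\le D\le n/2$, and put $\gamma_0=(D/(128n))^{2D}$. There is a map $\Phi$ from $\mathbb R^{n+1}$ to the unit ball of $\mathbb R^d$, with $n\le d\le1/\gamma_0$ and computable in $\mathrm{poly}(d)$ operations, that has the following property.*

*For every $\mathbf a$ with $\|\mathbf a\|^2\le20n$ there is a unit vector $\mathbf w$ such that*
$$(-1)^m\,\mathbf w^\top\Phi(\mathbf u)>\gamma_0$$
*whenever $\|\mathbf u\|^2\le2n$ and $m$ is an integer with $|m|\le D$ and $|\mathbf a^\top\mathbf u-m|\le1/4$.*

*Proof.* Let $R=\sqrt{2n}$. Set $\Phi(\mathbf u)=\mathbf 0$ if $\|\mathbf u\|>R$, and otherwise
$$\Phi(\mathbf u)=\frac1{\sqrt{2D+1}}\Big((\mathbf u/R)^{\otimes j}\Big)_{j=0}^{2D}.$$
We write symmetric tensors in the orthonormal basis indexed by monomials. Then $\|\Phi(\mathbf u)\|\le1$ and
$$d=\binom{n+1+2D}{2D}\le\Big(\frac{3en}{2D}\Big)^{2D}\le\frac1{\gamma_0}.$$

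Consider the polynomial
$$p(v)=\prod_{i=0}^{D-1}\big((i+\tfrac12)^2-v^2\big)=\sum_{j=0}^{2D}c_jv^j.$$
Suppose $|v-m|\le1/4$ and $|m|\le D$. Exactly $|m|$ factors are negative, so $p(v)$ has sign $(-1)^m$.

The value $|p(v)|$ is the product of the distances from $v$ to the $2D$ roots. For each $i\ge0$, at most two roots lie at distance $i+\frac12$ from $m$, and these lie at distance at least $(i+1)/4$ from $v$. Hence
$$|p(v)|\ge(D!/4^D)^2\ge(D/(4e))^{2D}.$$

The vector $\mathbf W=\sqrt{2D+1}\,\big(c_j(R\mathbf a)^{\otimes j}\big)_j$ satisfies $\mathbf W^\top\Phi(\mathbf u)=p(\mathbf a^\top\mathbf u)$ for $\|\mathbf u\|\le R$. Its norm is at most
$$2^D\sum_j|c_j|(R\|\mathbf a\|)^j=2^D\prod_{i=0}^{D-1}\big((i+\tfrac12)^2+R^2\|\mathbf a\|^2\big)\le(82n^2)^D\le(10n)^{2D}.$$
Since $40e<128$, we can take $\mathbf w=\mathbf W/\|\mathbf W\|$. ∎

### 3.1 Statistical Query Learners

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge8$ and $(Q+1)/\theta^2\le\gamma^{-\kappa}$. If a $(Q,\theta)$-learner has ratio $\alpha$ in all dimensions $d\le1/\gamma$, then*
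$$\alpha\ \ge\ c\,\gamma^{-c/(\kappa\ln^2\kappa)}.$$
*This holds even if the learner knows the marginal distribution of $\mathbf x$.*

*Proof.* Put $L=\ln(1/\gamma)$, $n=\lceil3\kappa L\rceil$ and $D=\lfloor L/(16\ln\kappa)\rfloor$. If $D<10$, then $L<160\ln\kappa$, and the claim follows from $\alpha\ge1$ for small enough $c$. So assume $D\ge10$. Then
$$2D\le n\le4\kappa L,\qquad 2^n\ge4\gamma^{-\kappa},\qquad D\ge L/(32\ln\kappa).$$
The number $r=L/D$ is at least $16\ln\kappa$, and therefore
$$2\ln(128n/D)\le2\ln(512\kappa)+2\ln r\le8\ln\kappa+r/2\le r.$$
This says that $\gamma_0\ge\gamma$ in Lemma 2.

Let $\boldsymbol\xi$ be uniform on $\{-1,+1\}^n$, and put $\mathbf u=(\boldsymbol\xi,1)$ and $\mathbf x=\Phi(\mathbf u)$. For $S\subseteq\{1,\dots,n\}$, define $\mathcal D_S$ by the label $y=(-1)^m$, where
$$m=\sum_{i\in S}\frac{1-\xi_i}2-\Big\lfloor\frac{|S|}2\Big\rfloor.$$
Here $m=\mathbf a^\top\mathbf u$ with $\|\mathbf a\|^2\le(n+1)/4$. By Lemma 2 and Hoeffding's inequality,
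$$\mathrm{opt}_\gamma(\mathcal D_S)\le\Pr(|m|>D)\le2e^{-2D^2/n}\le2\gamma^{1/(2048\kappa\ln^2\kappa)}. \tag{2}$$

Let $\mathcal D_0$ have the same marginal and an independent uniform label. Write a query as $\phi_0(\mathbf x)+y\phi_1(\mathbf x)$, with $|\phi_1|\le1$. Up to sign, $\mathbb E_{\mathcal D_S}\phi-\mathbb E_{\mathcal D_0}\phi$ is the Fourier coefficient at $S$ of $\boldsymbol\xi\mapsto\phi_1(\Phi(\boldsymbol\xi,1))$.

By Parseval's identity, at most $\theta^{-2}$ of these coefficients exceed $\theta$ in absolute value. For uniform $S$ this event has probability at most $\theta^{-2}2^{-n}\le1/(4(Q+1))$. By Lemma 1, the right side of (2) must exceed $1/(8\alpha)$. ∎

### 3.2 Beyond Statistical Queries

Gaussian elimination learns the distributions above, so a result for all algorithms needs another source of hardness. We use the *continuous learning with errors* (CLWE) problem of Bruna, Regev, Song and Tang (2021).

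One receives independent pairs $(\mathbf g,z)\in\mathbb R^n\times[0,1)$ with $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I/(2\pi))$. In the *null* case, $z$ is uniform and independent of $\mathbf g$. In the *planted* case there is a uniformly random unit vector $\mathbf s$, common to all pairs, and
$$z=2\sqrt n\,\mathbf s^\top\mathbf g+\varepsilon\pmod 1,\qquad\varepsilon\sim\mathcal N\big(0,1/(2\pi n^2)\big).$$

**Assumption 1.** *There is a $\delta>0$ such that no randomized algorithm running in time $O(2^{\delta n})$ distinguishes the two cases with advantage $1/3$ for all large $n$.*

Bruna et al. give a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. The best known algorithms for those problems take time $2^{\Theta(n)}$. We assume the exponential bound for CLWE directly. Running times count arithmetic operations on real numbers, and a learner's time bound also applies to evaluating its classifier.

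**Theorem 2.** *Under Assumption 1, for every $\kappa>0$ there is a $c>0$ such that no learner running in time $O((d/\gamma)^\kappa)$ has ratio $\gamma^{-c}$ for all small $\gamma$.*

*Proof.* Fix an integer $b\ge2$, to be chosen below. For large $n$ put
$$D=\lfloor n/b\rfloor,\qquad\gamma=(256b)^{-2D},\qquad c=\frac1{64\,b\ln(256b)}.$$
Since $n\le2bD$, Lemma 2 applies with $\gamma_0\ge\gamma$.

Given $(\mathbf g,z)$, draw a uniform label $y$ and let $z'=z+(1-y)/4\pmod1$, taken in $[0,1)$. Form the example $(\Phi(\mathbf u),y)$ with $\mathbf u=(\mathbf g,z')$. In the null case, $y$ is independent of $\mathbf u$.

In the planted case, let $\mathbf a=(4\sqrt n\,\mathbf s,-2)$, so that $\|\mathbf a\|^2\le20n$. Then $\mathbf a^\top\mathbf u=m-2\varepsilon$ for an integer $m$ with $(-1)^m=y$. The conditions of Lemma 2 hold unless one of three events occurs, and Gaussian tail bounds give
$$\Pr(\|\mathbf g\|^2>n)\le e^{-n},\qquad\Pr(|\varepsilon|>\tfrac18)\le2e^{-\pi n^2/64},$$
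$$\Pr\big(|4\sqrt n\,\mathbf s^\top\mathbf g|>D-2\big)\le2e^{-\pi(D-2)^2/(16n)}.$$
For $10\le D\le n/2$, each exponential is at most $e^{-D^2/(8n)}$. Therefore
$$\mathrm{opt}_\gamma\le5e^{-D/(16b)}=5\gamma^{2c}.$$

For large $n$, a learner with ratio $\gamma^{-c}$ thus has error at most $1/4$ with probability at least $2/3$. Test its classifier on 200 fresh examples, and declare "planted" if the test error is at most $3/8$. By Hoeffding's inequality, this happens with probability at least $0.66$ in the planted case and at most $0.01$ in the null case.

As $d\le1/\gamma$, the whole procedure takes time $O(\gamma^{-2\kappa-C_1})$, where the absolute constant $C_1$ accounts for computing $\Phi$. Choose $b$ so large that
$$2(2\kappa+C_1)\log_2(256b)\le\delta b.$$
The time is then $O(2^{\delta n})$, contradicting Assumption 1. ∎

**Remark 1.** Both constructions have $d\le1/\gamma$. They therefore also apply to halfspaces without a margin: in either model, a learner with resources polynomial in $d$ cannot have ratio $d^{o(1)}$.

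## 4 Sharper Limits for Small Budgets

The exponents in Section 3 are small. Can a learner come close to them with the resources that the usual methods need? We show that it cannot in the statistical query model, and give evidence for learners that see examples.

We let most examples lie just beyond the margin, and place rare distant examples so that they cancel the first three moments of the signal. Given $\alpha$, set
$$\eta=\frac1{8\alpha},\qquad\tau=\frac{16\gamma}\eta=128\alpha\gamma,\qquad d=\Big\lceil\frac3{2\eta\tau^2}\Big\rceil,$$
and assume $\tau\le1/32$. Note that
$$\frac1{\eta\tau^2}\le d-1\qquad\text{and}\qquad d\le\frac2{\eta\tau^2}\le\gamma^{-2}. \tag{3}$$

**Lemma 3.** *There is a random variable $t$ that is uniform on $(\gamma,2\gamma)$ with probability $1-\eta$, lies in $\{\pm\tau/2,\pm\tau\}$ otherwise, and satisfies $\mathbb Et=\mathbb Et^3=0$ and $\mathbb Et^2=1/d$.*

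*Proof.* Write the rare component as $\tau V$. We need $\mathbb EV=-\mu_1$, $\mathbb EV^2=\mu_2$ and $\mathbb EV^3=-\mu_3$, where
$$\mu_1=\frac{3(1-\eta)}{32},\qquad\mu_2=\frac1{d\eta\tau^2}-\frac{7\eta(1-\eta)}{768},\qquad\mu_3=\frac{5\gamma^2}{2\tau^2}\,\mu_1.$$
We have $\mu_2\in[\frac12,\frac23]$ and $0\le\mu_3\le\mu_1/4$. Put
$$q=\frac{4\mu_2-1}3\in\big[\tfrac13,\tfrac59\big],\qquad a=\frac{\mu_1-4\mu_3}3\in\big[0,\tfrac1{32}\big],\qquad b=-\frac{8(\mu_1-\mu_3)}3\in\big[-\tfrac14,0\big].$$
Then $\Pr(V=\pm1)=(q\pm a)/2$ and $\Pr(V=\pm\frac12)=(1-q\pm b)/2$ are valid probabilities, and they give the required moments. ∎

**Definition 1.** For a unit vector $\mathbf w\in\mathbb R^d$, let $\mathbf z=t\mathbf w+\sqrt{1-t^2}\,\boldsymbol\zeta$, where $\boldsymbol\zeta$ is an independent uniform unit vector orthogonal to $\mathbf w$. Then $\mathcal D_{\mathbf w}$ is the distribution of $(y\mathbf z,y)$ for an independent uniform label $y$. Under $\mathcal D_0$, the vector $\mathbf z$ is instead uniform on the sphere.

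Since $y\,\mathbf w^\top\mathbf x=t$, we have $\mathrm{opt}_\gamma(\mathcal D_{\mathbf w})\le\eta$. From now on $\mathbf w$ is uniformly random.

We use the following classical facts on spherical harmonics (Atkinson and Han, 2012). The Legendre polynomials in dimension $d$ are
$$P_j(t)=\mathbb E_U\big(t+\mathrm i\sqrt{1-t^2}\,U\big)^j, \tag{4}$$
where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The operator $(T\psi)(\mathbf w)=\mathbb E_{\mathcal D_{\mathbf w}}\psi(\mathbf z)$ is a contraction on $L^2$ of the sphere. By the Funk–Hecke formula, it multiplies harmonics of degree $j$ by $\lambda_j=\mathbb EP_j(t)$.

We also use that a harmonic $Y$ of degree $j$ satisfies
$$\|Y\|_k\le(k-1)^{j/2}\|Y\|_2\qquad(k\ge2) \tag{5}$$
with respect to the uniform probability measure (Beckner, 1992).

**Lemma 4.** *We have $\lambda_1=\lambda_2=\lambda_3=0$, and $|\lambda_l|\le2\eta(2\tau\sqrt j)^j$ for all $l\ge j\ge2$.*

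*Proof.* The polynomials $P_1$ and $P_3$ are odd, and $P_2(t)=(dt^2-1)/(d-1)$. So the first claim follows from Lemma 3.

From $\mathbb EU^{2m}\le(2m-1)!!/(d-1)^m$ and (3) we get
$$\|U\|_j\le\sqrt{j/(d-1)}\le\tau\sqrt{\eta j}. \tag{6}$$
The complex number in (4) has modulus at most $\min(1,|t|+|U|)$. Hence
$$|\lambda_l|\le\mathbb E(|t|+|U|)^j\le(2\gamma+\tau\sqrt{\eta j})^j+\eta(\tau+\tau\sqrt{\eta j})^j.$$
Since $2\gamma\le\tau\sqrt\eta$ and $j\ge2$, each term is at most $\eta(2\tau\sqrt j)^j$. ∎

### 4.1 Limited Precision

**Theorem 3.** *There is an absolute constant $c>0$ such that every $(Q,\theta)$-learner with $Q\ge2$ that has ratio $\alpha$ in all dimensions $d\le\gamma^{-2}$ satisfies*
$$\alpha\ \ge\ c\,\min\left\{\frac1{\gamma\ln Q},\ \Big(\frac\theta{\gamma^4\ln^2Q}\Big)^{1/3}\right\}.$$

*Proof.* Let $k=\lceil\ln(Q+1)\rceil+3$, so that $5\le k=O(\ln Q)$. If the bound fails for a small enough $c$, then
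$$\tau k\le\tfrac18\qquad\text{and}\qquad2^{14}\eta\tau^4k^2\le\theta. \tag{7}$$

For a query $\phi$, let $\psi(\mathbf z)=\frac12(\phi(\mathbf z,1)+\phi(-\mathbf z,-1))$, with harmonic components $\psi_j$. For almost every $\mathbf w$,
$$\mathbb E_{\mathcal D_{\mathbf w}}\phi-\mathbb E_{\mathcal D_0}\phi=A(\mathbf w)+B(\mathbf w),\qquad A=\sum_{j=4}^k\lambda_j\psi_j,\quad B=\sum_{j>k}\lambda_j\psi_j.$$

For $j\le k$ we have $2\tau\sqrt{jk}\le1/4$. By (5), Lemma 4 and $\|\psi\|_2\le1$,
$$\|A\|_k\le\sum_{j=4}^k2\eta(2\tau\sqrt{jk})^j\le32\eta\tau^4k^2\sum_{j\ge4}j^24^{4-j}\le832\,\eta\tau^4k^2.$$
By orthogonality and Lemma 4,
$$\|B\|_2\le2\eta(2\tau\sqrt k)^k\le2^{13}\eta\tau^4k^2\,4^{-k}.$$

Apply Markov's inequality to $|A|^k$ and to $B^2$, and use (7). Each of $|A|$ and $|B|$ exceeds $\theta/2$ with probability at most $e^{-k}$. As $2e^{-k}\le1/(4(Q+1))$, this contradicts Lemma 1. ∎

**Corollary 1.** *For a suitable constant $c_0>0$, the best ratio attainable with $\mathrm{poly}(d/\gamma)$ queries of tolerance $c_0\gamma$ is $\gamma^{-1+o(1)}$. The same holds for any smaller tolerance of the form $\gamma^{1+o(1)}$.*

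*Proof.* The lower bound is Theorem 3. For the upper bound, Feldman, Guzmán and Vempala (2017) minimize the expectation of convex $G$-Lipschitz functions over the Euclidean unit ball to accuracy $\epsilon$, using $O(dG^2/\epsilon^2)$ queries of tolerance $\Omega(\epsilon/G)$.

Apply this with $\epsilon=1/8$ to the loss $\max(1-y\mathbf w^\top\mathbf x/\gamma,0)$, for which $G=1/\gamma$. This loss bounds the classification error, and its minimal expectation is at most $(1+1/\gamma)\,\mathrm{opt}_\gamma$. ∎

### 4.2 Limited Samples

Theorem 3 should not be read as a bound on sample size. Two of our rare examples have an inner product of order $\tau^2$, which is conspicuous when $\tau$ is large, and a statistical query cannot compare examples. Polynomials of the whole sample can.

For $N$ examples, define
$$\mathrm{Adv}_K=\sup_F\ \mathbb E_{\mathbf w}\,\mathbb E_{\mathcal D_{\mathbf w}^N}F.$$
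The supremum is over functions $F$ with mean $0$ and variance at most $1$ under $\mathcal D_0^N$ that, for each choice of labels, are polynomials of degree at most $K$ in $\mathbf x_1,\dots,\mathbf x_N$.

**Theorem 4.** *There is an absolute constant $C$ such that, if $N\ge\gamma^{-2}$, $K\ge1$ and $CNK(\alpha\gamma)^4\le1$, then*
$$\mathrm{Adv}_K^2\le CNK(\alpha\gamma)^4.$$

The proof is in the supplementary material.

A learner with ratio $\alpha$ distinguishes $\mathcal D_{\mathbf w}$ from $\mathcal D_0$ by testing its classifier on a constant number of fresh examples. Theorem 4 says that a polynomial needs degree $\Omega(1/(N(\alpha\gamma)^4))$ to reach constant advantage. The low-degree heuristic (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019) reads degree $K$ as time $\exp(\tilde\Omega(K))$. That last step is conjectural and is known to fail for some other problems, so we offer it as evidence only.

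## 5 Examples

Table 1 shows what the theorems give for several budgets.

**Table 1: Resources and the corresponding lower bounds**

| Model | Resources | Lower bound | Source |
|---|---|---|---|
| Any algorithm, under Assumption 1 | polynomial time | $\alpha=\gamma^{-o(1)}$ is impossible | Theorem 2 |
| Statistical queries | polynomial $Q$ and $1/\theta$ | $\alpha\ge\gamma^{-\Omega(1)}$ | Theorem 1 |
| Statistical queries | polynomial $Q$, $\theta=\gamma^\beta$, $1\le\beta<4$ | $\alpha\ge\gamma^{-(4-\beta)/3+o(1)}$ | Theorem 3 |
| Low-degree tests | $N=\gamma^{-\beta}$, $2\le\beta<4$, $K=\gamma^{-o(1)}$ | $\alpha\ge\gamma^{-(4-\beta)/4+o(1)}$ | Theorem 4 |
| Low-degree tests | $N=\gamma^{-2-o(1)}$, $\alpha=\gamma^{-o(1)}$ | $K\ge\gamma^{-2+o(1)}$ | Theorem 4 |

The last row bears on a known trade-off. At constant ratio and accuracy, Diakonikolas, Kane and Manurangsi (2019) give a proper learner with $O(\gamma^{-2})$ examples and time $\mathrm{poly}(d)\,2^{\tilde O(\gamma^{-2})}$. Kernel methods reduce the exponent to $\tilde O(\gamma^{-1})$ but use exponentially many examples (Shalev-Shwartz, Shamir and Sridharan, 2011). Under the low-degree heuristic, no improper learner gets such a speed-up at the smaller sample size.

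## 6 Discussion

The idea of following a parity over its typical range with a polynomial goes back to Aspnes, Beigel, Furst and Rudich (1994). Daniely (2016) used it to prove hardness for halfspaces, both under random XOR assumptions and for statistical queries. Tiegel (2023) applied polynomial feature maps to CLWE, and Diakonikolas, Kane, Manurangsi and Ren (2022) gave a related lattice-based reduction. Section 3 follows this line of work. What we add is the regime of degree proportional to dimension, together with a margin bound that remains useful there. The same regime appears in the work of Alman and Williams (2017) on matrix rigidity. Its price in Theorem 2 is an exponential hardness assumption, where the earlier lattice-based results need only a subexponential one.

For proper learners, Diakonikolas et al. (2019) exclude a fixed polynomial ratio, assuming $\mathrm{NP}\ne\mathrm{RP}$ and the Sliding Scale Conjecture. Daniely et al. (2014) exclude ratios below $\tilde\Omega(1/\gamma)$ for efficient kernel methods, and below $\tilde\Omega(1/\sqrt\gamma)$ for efficient methods with finite-dimensional embeddings. They also analyze distributions along a hidden direction through Legendre polynomials. Their learners fix the embedding in advance and minimize a convex loss. Theorem 3 allows adaptive features and non-convex objectives, but limits precision, so neither result implies the other.

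Rare distant examples have long been used to defeat convex losses (Long and Servedio, 2011; Ben-David, Loker, Srebro and Sridharan, 2012). Hiding a direction by matching moments is the method of Diakonikolas, Kane and Stewart (2017). Our distribution is a labeled relative of the planted sparse vector problem, and the calculation behind Theorem 4 parallels that of Mao and Wein (2021). A gap between statistical queries and polynomials, like the one between Theorems 3 and 4, was studied for tensor PCA by Dudeja and Hsu (2021).

## 7 Conclusion

We have shown that the freedom to return any classifier does not give an efficient learner a subpolynomial approximation ratio for large-margin halfspaces. This is unconditional for statistical queries, and rests on the exponential hardness of CLWE in general. At the precision used by hinge loss minimization, its ratio has the optimal exponent.

It remains open whether one positive exponent holds against all polynomial running times, and whether that exponent is 1.

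## Supplementary Material

### Proof: Theorem 4

Let $C_0=(64e^5)^4$ and $C=16\cdot128^4C_0$. The assumption becomes $C_0NK\tau^4\le1/16$, which in particular gives $\tau\le1/32$. By (3), $N\ge1/(\eta\tau^2)$, and so
$$K\le\frac1{N\tau^4}\le\min\{N\eta^2,\ d\}. \tag{8}$$

Given $F$, substitute $\mathbf x_i=y_i\mathbf z_i$ and average over the labels. The result is a polynomial $H(\mathbf z_1,\dots,\mathbf z_N)$ of degree at most $K$ with the same expectations as $F$. Under the uniform measure it has mean $0$ and norm at most $1$.

Decompose it orthogonally as $H=\sum_{\mathbf j}H_{\mathbf j}$. Here $H_{\mathbf j}$ is harmonic of degree $j_i$ in $\mathbf z_i$, and $1\le\sum_ij_i\le K$. By the Funk–Hecke formula,
$$\mathbb E_{\mathcal D_{\mathbf w}^N}H_{\mathbf j}=H_{\mathbf j}(\mathbf w,\dots,\mathbf w)\prod_i\lambda_{j_i}.$$
Let $M_j$ be the dimension of the space of harmonics of degree $j$. Its reproducing kernel is $M_jP_j(\mathbf w^\top\mathbf z)$. The Cauchy–Schwarz inequality therefore gives
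$$\mathrm{Adv}_K^2\le\sum_{\mathbf j}\Big(\prod_i\lambda_{j_i}^2M_{j_i}\Big)\,\mathbb E\prod_iP_{j_i}(\rho), \tag{9}$$
where $\rho$ is the inner product of two independent uniform unit vectors.

Consider an index $\mathbf j$ with sum $k$ and with $m$ nonzero entries. By Lemma 4, its term vanishes unless each nonzero entry is at least $4$. So we may assume $m\le k/4$.

For $4\le j\le d$ we have $M_j\le\binom{d+j-1}j\le(2ed/j)^j$. Together with (3) and Lemma 4, this yields
$$\lambda_j^2M_j\le4\eta^2(16e/\eta)^j.$$
Next, $\rho$ satisfies the same moment bound (6) as $U$. By (4) and Jensen's inequality,
$$\mathbb E\prod_i|P_{j_i}(\rho)|\le\mathbb E_\rho\prod_i\mathbb E_U(|\rho|+|U|)^{j_i}\le\mathbb E(|\rho|+|U|)^k\le(2\tau\sqrt{\eta k})^k.$$
The term of $\mathbf j$ in (9) is thus at most $(4\eta^2)^m\big(32e\tau\sqrt{k/\eta}\big)^k$.

There are at most $2^kN^m/m!$ indices with given $k$ and $m$. Since $N\eta^2/k\ge1$ by (8),
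$$\sum_{m\le k/4}\frac{(4N\eta^2)^m}{m!}\le\Big(\frac{N\eta^2}k\Big)^{k/4}\sum_{m\ge0}\frac{(4k)^m}{m!}=\Big(\frac{N\eta^2}k\Big)^{k/4}e^{4k}.$$
So the indices with sum $k$ contribute at most $(C_0Nk\tau^4)^{k/4}$. Summing over $4\le k\le K$, and using $C_0NK\tau^4\le1/16$, we obtain
$$\mathrm{Adv}_K^2\le2C_0NK\tau^4\le CNK(\alpha\gamma)^4.\qquad∎$$
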